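\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rz}{\mathscr{R}_0}
\newcommand{\dJ}{d_r^{\mathrm{JFB}}}

\title{A Contraction Proof of Consistency for Truncated Differentiation\\ in Inverse Potential Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
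\maketitle

\begin{abstract}
We consider inverse potential mean-field games whose forward problem is solved by the primal-dual hybrid gradient (PDHG) method.
Liu, Chow, and Wu Fung proved that, under a locally fixed active set, backpropagation through $r$ PDHG steps started at an equilibrium recovers the implicit gradient as $r\to\infty$.
We give a simpler proof.
Subtracting the optimality conditions of two steps shows that the PDHG map of this problem is a strict contraction on every compact set, whatever the active set.
The consistency theorem, with its exact error formula, then follows by differentiating the fixed-point equation of the $r$-fold map.
The same estimate proves their directional stability theorem, with strict decay at every step.
\end{abstract}

\section{Introduction}

In a potential mean-field game (MFG), the equilibrium of a large population minimizes a convex functional subject to a continuity equation~\cite{lasry,bcs}.
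Once discretized, it can be computed by the primal-dual hybrid gradient (PDHG) method~\cite{cp,ljlno}.
An \emph{inverse MFG} fits the cost functional to observed densities~\cite{ding,yu}, which calls for the derivative of the equilibrium with respect to the cost parameters.

Liu, Chow, and Wu Fung~\cite{lcw} approximate this derivative by JFB-$r$, a form of Jacobian-free backpropagation~\cite{jfb} in which only the last $r$ PDHG steps are differentiated.
Their main result~\cite[Theorem~4.5]{lcw} is that the JFB-$r$ direction tends to the true gradient, provided that these steps start at an equilibrium with a locally fixed active set.
A companion result~\cite[Theorem~3.6]{lcw} gives stability of the directional derivative of PDHG for an arbitrary active set.

Since a PDHG map need not be a contraction, the analysis in~\cite{lcw} is built to do without one.
For consistency, it proves that the reduced KKT matrix is invertible, locates the complex eigenvalues of the linearized step, solves a sensitivity recurrence, and sums a Neumann series.
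For stability, it uses a second kernel argument, the sum theorem for maximal monotone operators, and the theorems of Minty, Krasnosel'skii--Mann, and Dini.

We show that this particular PDHG map does contract, which makes those steps unnecessary.
The squared distance lost in one iteration controls the primal variable by curvature, and it controls the dual variable through the density rows of the optimality system.
Apart from basic convex analysis, the only tool we need is the implicit function theorem.

\subsection{Contributions}
\begin{itemize}
\item We prove that the PDHG map is a contraction in the solver metric on every compact set (Theorem~\ref{thm:contraction}).
Neither strict complementarity nor a lower bound on the density is assumed.
\item We deduce all of~\cite[Theorem~4.5]{lcw} from this estimate and the chain rule (Theorem~\ref{thm:consistency}).
\item We also deduce all of~\cite[Theorem~3.6]{lcw}, and show that its unspecified grouping depth can be taken equal to one (Theorem~\ref{thm:directional}).
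This part is not needed for consistency.
\end{itemize}

\section{Setup and Discretization}
\label{sec:setup}

\subsection{Discrete Forward Problem}

We use the discretization of~\cite[section~2]{lcw}, in any space dimension.
Each space-time cell $j$ carries a density $\rho_j$ and a vector $m_j$ of upwind fluxes.
The primal variable $x=(\rho,m)$ lies in an orthant $C$: the densities are nonnegative, and each flux coordinate has a prescribed sign.
For $\rho>0$, let
\begin{equation}
\cE_\theta(x)=\sum_j\Bigl(\frac{\|m_j\|^2}{2c_j(\theta)\rho_j}+\beta_j\rho_j\log\rho_j-\alpha_j\rho_j\Bigr).
\label{eq:energy}
\end{equation}
Here $c_j(\theta)>0$ is the mobility in cell $j$, and $\theta\in\R^p$.
Before the last time slice, $\beta_j=\gamma_I$ and $\alpha_j=0$.
On the last slice, $\beta_j=\gamma_I+\gamma_T/h_t$ and $\alpha_j=(\gamma_T/h_t)\log\mu_{1,j}$.
The numbers $\gamma_I,\gamma_T\ge0$ are the entropy and terminal weights, $h_t$ is the time step, and $\mu_1>0$ is the terminal target.
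A cell with $\rho_j=0$ contributes $0$ if $m_j=0$ and $+\infty$ otherwise.
The objective $f_\theta$, equal to $\cE_\theta$ on $C$ and to $+\infty$ elsewhere, is then proper, closed, and convex.

The forward problem minimizes $f_\theta$ subject to the discrete continuity equation
\[
Kx:=D_t\rho+D_m m=b .
\]
The initial density is absorbed into $b$, so the time difference $D_t$ is square and triangular with diagonal $1/h_t$.
Hence \emph{$D_t$ is invertible}, and this is all we use about $K$.
An \emph{equilibrium} is a point $z=(x,\phi)$ with $0\in\cA_\theta(z)$, where
\[
\cA_\theta(x,\phi)=\begin{pmatrix}\partial f_\theta(x)+K^\top\phi\\ b-Kx\end{pmatrix}
\]
is the KKT operator.
The subscripts $x$, $\rho$, and $\phi$ select the primal, density, and dual blocks of a vector.

\subsection{PDHG Solver and Its Metric}

Given step sizes $\tau,\sigma>0$, put $S=\sigma(KK^\top)^{-1}$.
The PDHG map $T_\theta(x,\phi)=(x^+,\phi^+)$ is
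\begin{equation}
\phi^+=\phi+S(Kx-b),\qquad
x^+=\prox_{\tau f_\theta}\bigl(x-\tau K^\top(2\phi^+-\phi)\bigr).
\label{eq:pdhg}
\end{equation}
Recall that for a proper closed convex $f$, the map $\prox_{\tau f}$ is everywhere defined and continuous, and that $x^+=\prox_{\tau f}(y)$ if and only if $(y-x^+)/\tau\in\partial f(x^+)$~\cite{bc}.

\begin{assumption}[Step sizes and entropy]
\label{asm:basic}
We have $\tau\sigma<1$ and $\gamma_I>0$.
\end{assumption}

This assumption is in force throughout; it is part of~\cite[Assumptions~2.2 and~3.4]{lcw}.
The solver metric is given by
\[
\cM=\begin{pmatrix}\tau^{-1}I&K^\top\\K&S^{-1}\end{pmatrix},
\qquad
\|z\|_\cM^2:=\langle\cM z,z\rangle
=\frac1\tau\|x+\tau K^\top\phi\|^2+\frac{1-\tau\sigma}{\sigma}\|K^\top\phi\|^2 .
\]
Since $K^\top$ is injective, the last expression shows that $\cM\succ0$.

\subsection{Inverse Problem and JFB-$r$}

Let $\widehat\ell(z)$ be a data misfit that depends only on the density block of $z$.
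The inverse problem minimizes $F(\theta)=\widehat\ell(z_\theta^\star)$, where $z_\theta^\star$ is the equilibrium at $\theta$.
Fix an equilibrium $z_0=(x_0,\phi_0)$ at a parameter $\theta_0$.
As in~\cite{lcw}, we take $\widehat\ell$ to be $C^1$ near $z_0$ and write $g=\nabla\widehat\ell(z_0)$.
The JFB-$r$ direction under exact equilibrium detachment is
\begin{equation}
\dJ=u_r^\top g,\qquad u_r:=\partial_\theta T_\theta^{\,r}(z_0)\big|_{\theta=\theta_0},
\label{eq:jfb}
\end{equation}
where the starting point $z_0$ does not vary with $\theta$.

\section{Metric Contraction and Directional Stability}
\label{sec:structure}

\subsection{Optimality Conditions of One Step}

We begin with two direct computations.
The first is the proximal-point form of PDHG, due to He and Yuan~\cite{hy}; see also~\cite[Theorem~3.2]{lcw}.

\begin{proposition}[One-step inclusion]
\label{prop:step}
We have $z^+=T_\theta(z)$ if and only if
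\begin{equation}
\cM(z-z^+)\in\cA_\theta(z^+).
\label{eq:step}
\end{equation}
In particular, the equilibria are the fixed points of $T_\theta$.
\end{proposition}

\begin{proof}
The two block rows of~\eqref{eq:step} simplify to
$(x-x^+)/\tau-K^\top(2\phi^+-\phi)\in\partial f_\theta(x^+)$ and $S^{-1}(\phi^+-\phi)=Kx-b$.
This is~\eqref{eq:pdhg}.
\end{proof}

The second records the effect of the entropy.
Its Hessian formula is the one in~\cite[appendix~B]{lcw}.
We write $N_C$ for the normal cone of $C$.

\begin{lemma}[Interiority and curvature]
\label{lem:entropy}
If $\partial f_\theta(x)\ne\emptyset$, then $\rho>0$, and so $\partial f_\theta(x)=\nabla\cE_\theta(x)+N_C(x)$.
Moreover, $\nabla^2\cE_\theta\succ0$ on $\{\rho>0\}$.
\end{lemma}

\begin{proof}
If $f_\theta(x)<\infty$ and $\rho_j=0$, then $m_j=0$, and raising $\rho_j$ to $t$ changes $f_\theta$ by $t(\beta_j\log t-\alpha_j)$.
The slope at $t=0$ is $-\infty$, so there is no subgradient.
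Where $\rho>0$, the second derivative of the $j$th term of~\eqref{eq:energy} in a direction $(a,\eta)\neq0$ is
\[
\frac{\|\eta-a\,m_j/\rho_j\|^2}{c_j(\theta)\rho_j}+\frac{\beta_ja^2}{\rho_j}>0 .\qedhere
\]
\end{proof}

\subsection{Contraction of the PDHG Map}

\begin{theorem}[Contraction on compact sets]
\label{thm:contraction}
For every $\theta$ and every compact set $Z$ of primal-dual points, there is $q<1$ such that
\[
\|T_\theta(z)-T_\theta(z')\|_\cM\le q\,\|z-z'\|_\cM\qquad\text{for all }z,z'\in Z .
\]
In particular, each $\theta$ has at most one equilibrium.
\end{theorem}

\begin{proof}
By~\eqref{eq:step} and Lemma~\ref{lem:entropy}, the primal parts of $T_\theta(Z)$ form a compact subset of $\{\rho>0\}$.
On its convex hull, which is also compact, $\mu I\preceq\nabla^2\cE_\theta\preceq\Lambda I$ for some $\mu,\Lambda>0$.

Put $s=T_\theta(z)-T_\theta(z')$ and $e=z-z'-s$.
Subtracting the inclusions~\eqref{eq:step} for $z$ and $z'$ gives
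\begin{equation}
\cM e=\begin{pmatrix}\bar Qs_x+w+K^\top s_\phi\\-Ks_x\end{pmatrix}.
\label{eq:difference}
\end{equation}
Here $\bar Q$ is the average of $\nabla^2\cE_\theta$ on the segment between the two primal outputs, and $w$ is the difference of their normal vectors.
The definition of a normal cone gives $\langle w,s_x\rangle\ge0$, and $w_\rho=0$ because both outputs have positive density.

When~\eqref{eq:difference} is paired with $s$, the terms containing $K$ cancel.
Hence
\begin{equation}
\|z-z'\|_\cM^2-\|s\|_\cM^2=\|e\|_\cM^2+2\langle\cM e,s\rangle
\ge\|e\|_\cM^2+2\mu\|s_x\|^2=:\delta^2 .
\label{eq:loss}
\end{equation}
By the definition of $\delta$, the vectors $e$ and $s_x$ are bounded by constant multiples of $\delta$.
So is $s_\phi$, because the density rows of~\eqref{eq:difference} read
\begin{equation}
D_t^\top s_\phi=(\cM e)_\rho-(\bar Qs_x)_\rho
\label{eq:density}
\end{equation}
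and $D_t$ is invertible.
Thus $\|s\|_\cM\le\kappa\delta$, where $\kappa>0$ depends only on $\cM$, $D_t$, $\mu$, and $\Lambda$.
Now~\eqref{eq:loss} gives $\|z-z'\|_\cM^2\ge(1+\kappa^{-2})\|s\|_\cM^2$, and we take $q=\kappa/\sqrt{1+\kappa^2}$.
\end{proof}

\begin{remark}
A factor of the form $\kappa/\sqrt{1+\kappa^2}$ goes back to Rockafellar's analysis of the proximal point method~\cite{rock}.
The closest contraction result we know is that of Dirren et al.~\cite[Theorem~2]{dirren}, who apply the same principle to PDHG.
Their hypotheses would require a globally smooth $f_\theta$ or a strongly concave dual term, and neither is available here.
Bounding the multiplier through one smooth block of full rank is familiar from the linear convergence of ADMM~\cite{dy}.
In the present model, the density rows are used in~\cite[appendix~D]{lcw} to show that a kernel is trivial.
Equation~\eqref{eq:density} applies that idea to the difference of two nonlinear steps.
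\end{remark}

\subsection{Directional Stability for an Arbitrary Active Set}

At the equilibrium $z_0$, define the multiplier and the critical cone by
\[
v_0=-\nabla\cE_{\theta_0}(x_0)-K^\top\phi_0\in N_C(x_0),\qquad
\cK=\mathcal T_C(x_0)\cap v_0^\perp,
\]
where $\mathcal T_C$ is the tangent cone.
Following~\cite{lcw}, set
\[
D\cA(h)=\begin{pmatrix}\nabla^2\cE_{\theta_0}(x_0)h_x+N_\cK(h_x)+K^\top h_\phi\\-Kh_x\end{pmatrix},
\qquad \Rz=(I+\cM^{-1}D\cA)^{-1},
\]
and $\ker D\cA=\{h:0\in D\cA(h)\}$.

\begin{theorem}[Directional stability at every step]
\label{thm:directional}
With no condition on the flux active set, the following hold.
\begin{enumerate}
\item The operator $D\cA$ is maximal monotone.
Its resolvent $\Rz$ is a single-valued, positively homogeneous map on the whole space and is firmly nonexpansive in the metric $\cM$.
Furthermore,
\[
T_{\theta_0}(z_0+u)=z_0+\Rz(u)+o(\|u\|).
\]
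\item $\Fix\Rz=\ker D\cA=\{0\}$.
\item There is $q<1$ with $\|\Rz(h)-\Rz(h')\|_\cM\le q\|h-h'\|_\cM$ for all $h,h'$.
Hence $\|\Rz^n(h)\|_\cM\le q^n\|h\|_\cM$ for all $n\ge0$.
\end{enumerate}
\end{theorem}

The difference quotients of $T_{\theta_0}$ at $z_0$ converge to $\Rz$, which therefore inherits the contraction factor.
Appendix~\ref{app:directional} supplies the details.
Part~(3) gives the grouped decay of~\cite[Theorem~3.6]{lcw} with grouping depth $r_*=1$.
The next section does not use this theorem.

\section{Local Sensitivity and Consistency of JFB-$r$}
\label{sec:sensitivity}

\subsection{Smoothness of One Step}

The active set matters only for the existence of the derivatives being compared.
Let $\cI$ be the set of flux coordinates that vanish at $x_0$, and let
\[
V=\{(x,\phi):x_i=0\text{ for all }i\in\cI\}
\]
be the space of retained coordinates.
It contains $z_0$ and $g$.
For $z\in V$ near $z_0$, let $\cF(\theta,z)$ consist of the retained rows of $(\nabla\cE_\theta(x)+K^\top\phi,\;b-Kx)$.

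\begin{assumption}[Strict complementarity]
\label{asm:active}
We have $v_{0,i}\ne0$ for all $i\in\cI$, and $\cF$ is $C^1$ near $(\theta_0,z_0)$.
\end{assumption}

Both conditions are part of the locally fixed active set hypothesis~\cite[Assumption~4.1]{lcw}.
Let $\cM_V$ be the principal submatrix of $\cM$ on the retained coordinates.
The matrices that appear in~\cite[Theorem~4.5]{lcw} are
\begin{equation}
L=(\cM_V+H)^{-1}\cM_V,\qquad P=-(\cM_V+H)^{-1}B,
\label{eq:LP}
\end{equation}
where $H=D_z\cF(\theta_0,z_0)$ and $B=D_\theta\cF(\theta_0,z_0)$.
The inverse exists because $\cM_V\succ0$ and $\langle Hh,h\rangle=\langle\nabla^2\cE_{\theta_0}(x_0)h_x,h_x\rangle\ge0$ for $h\in V$.

\begin{lemma}[Derivatives of one step]
\label{lem:smooth}
Under Assumption~\ref{asm:active}, $(\theta,z)\mapsto T_\theta(z)$ is a $C^1$ map from a neighborhood of $(\theta_0,z_0)$ in $\R^p\times V$ into $V$.
Its partial derivatives at $(\theta_0,z_0)$ are $P$ and $L$.
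\end{lemma}

\begin{proof}
For $z,z^+\in V$ near $z_0$, the retained rows of~\eqref{eq:step} read $\cM_V(z-z^+)=\cF(\theta,z^+)$.
The implicit function theorem gives a $C^1$ solution $z^+(\theta,z)\in V$ with value $z_0$ and partial derivatives $P$ and $L$ at $(\theta_0,z_0)$.
For $i\in\cI$ we have $x_i^+=0$, hence $\partial_i\cE_\theta(x^+)=0$.
Row $i$ of~\eqref{eq:step} therefore holds whenever $(\cM(z-z^+))_i-(K^\top\phi^+)_i$ has the sign of $v_{0,i}$.
This quantity is continuous and equals $v_{0,i}\neq0$ at $(\theta_0,z_0)$.
So all rows hold nearby, and $z^+=T_\theta(z)$ by Proposition~\ref{prop:step}.
\end{proof}

\subsection{Large-Depth Consistency}

\begin{theorem}[Consistency under exact equilibrium detachment]
\label{thm:consistency}
Under Assumptions~\ref{asm:basic} and~\ref{asm:active}, the equilibrium $z_\theta^\star$ exists, is unique, and is $C^1$ for $\theta$ near $\theta_0$.
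Moreover, $\|L\|_\cM<1$, and for every $r\ge1$,
\begin{equation}
\dJ-\nabla_\theta F(\theta_0)=-P^\top(L^\top)^r(I-L^\top)^{-1}g .
\label{eq:error}
\end{equation}
Consequently $\dJ\to\nabla_\theta F(\theta_0)$, with error $O(\|L\|_\cM^{\,r})$.
If $\nabla_\theta F(\theta_0)\ne0$, then $-\dJ$ is a strict descent direction for $F$ at $\theta_0$ for all sufficiently large $r$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:smooth} and Theorem~\ref{thm:contraction}, $L$ is the derivative of a contraction, so its operator norm on $(V,\|\cdot\|_\cM)$ is less than one.
Thus $I-L$ is invertible.
The implicit function theorem, applied to $z=T_\theta(z)$ on $V$, gives a $C^1$ branch of equilibria $z_\theta^\star$ through $z_0$, and Theorem~\ref{thm:contraction} excludes any others.

Let $Y$ be the derivative of this branch at $\theta_0$.
Differentiating $z_\theta^\star=T_\theta^{\,r}(z_\theta^\star)$ gives
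\begin{equation}
Y=u_r+L^rY .
\label{eq:chain}
\end{equation}
Since $\dJ=u_r^\top g$ and $\nabla_\theta F(\theta_0)=Y^\top g$, we obtain
\[
\dJ-\nabla_\theta F(\theta_0)=-(L^rY)^\top g=O(\|L\|_\cM^{\,r}).
\]
The case $r=1$ of~\eqref{eq:chain} says that $Y=(I-L)^{-1}P$, which gives~\eqref{eq:error} because $L^r$ commutes with $(I-L)^{-1}$.
Finally, $\langle\nabla_\theta F(\theta_0),\dJ\rangle\to\|\nabla_\theta F(\theta_0)\|^2$, which proves the descent claim.
\end{proof}

\begin{remark}
For smooth contractions, this last argument is standard.
See Gilbert~\cite{gilbert} for differentiation of iterative processes, and Shaban et al.~\cite{shaban} and Bolte, Pauwels, and Vaiter~\cite[section~2.2]{bpv} for truncation; the latter also treat the $r$-fold map as a single step.
Theorem~\ref{thm:contraction} is what makes the argument available here.
\end{remark}

The intermediate results of~\cite[section~4]{lcw} now come out as consequences.
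The spectral radius of $L$ is at most $\|L\|_\cM<1$.
The identity $I-L=(\cM_V+H)^{-1}H$ shows that $H$ is invertible and that $Y=-H^{-1}B$, so the limit in Theorem~\ref{thm:consistency} is the implicit gradient $-B^\top H^{-\top}g$.

\section{Conclusion}

With positive entropy weight, the PDHG map of the discrete potential MFG contracts on compact sets.
This single estimate yields both the consistency theorem and the directional stability theorem of~\cite{lcw}.

As in~\cite{lcw}, the results concern exact proximal steps on a fixed grid.
The factor $q$ depends on the grid and may be close to one, so it does not certify any particular small depth.
We have not addressed mesh-independent rates or the case $\gamma_I=0$.

\appendix

\section{Proof of Theorem~\ref{thm:directional}}
\label{app:directional}

Write $T=T_{\theta_0}$, and let $q$ be the factor of Theorem~\ref{thm:contraction} for a closed ball centered at $z_0$.
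By definition, $s\in\Rz(h)$ means $\cM(h-s)\in D\cA(s)$.

\paragraph{Step 1: uniqueness.}
The operator $D\cA$ is the sum of a positive semidefinite matrix, a skew matrix, and a normal cone map, so it is monotone.
For $s\in\Rz(h)$ and $s'\in\Rz(h')$, this gives
\[
\|s-s'\|_\cM^2\le\langle\cM(h-h'),s-s'\rangle .
\]
Thus $\Rz$ is single-valued and firmly nonexpansive on its domain.
It is positively homogeneous, with $\Rz(0)=0$, because the graph of $D\cA$ is a cone containing the origin.

\paragraph{Step 2: convergence of difference quotients.}
Let $t_k\to0^+$ and $h^k\to h$, and put $s^k=(T(z_0+t_kh^k)-z_0)/t_k$.
By Theorem~\ref{thm:contraction} this sequence is bounded.
Consider any convergent subsequence, with limit $s$.
Equation~\eqref{eq:difference} for the points $z_0+t_kh^k$ and $z_0$, divided by $t_k$, is
\[
\cM(h^k-s^k)=\begin{pmatrix}\bar Q_ks^k_x+w^k+K^\top s^k_\phi\\-Ks^k_x\end{pmatrix},
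\qquad v_0+t_kw^k\in N_C(x_0+t_ks^k_x),
\]
where $\bar Q_k\to\nabla^2\cE_{\theta_0}(x_0)$.
All other terms converge, so $w^k$ has a limit $w$.
We check that $w\in N_\cK(s_x)$ one coordinate at a time, using the same three cases as~\cite[appendix~D]{lcw}.
\begin{itemize}
\item If $x_{0,i}\ne0$, then $\cK_i=\R$.
The $i$th entries of both normal vectors vanish for large $k$, so $w_i=0$.
\item If $v_{0,i}\ne0$, then $\cK_i=\{0\}$.
For large $k$ we have $v_{0,i}+t_kw_i^k\ne0$, which forces $s_i^k=0$.
Hence $s_i=0$, and every $w_i$ is admissible.
\item If $x_{0,i}=v_{0,i}=0$, then $\cK_i$ is the half-line $C_i$.
The graph of $N_{C_i}$ is a closed cone, so it contains each $(s_i^k,w_i^k)$ and their limit $(s_i,w_i)$.
\end{itemize}
Therefore $s\in\Rz(h)$.
It follows that $\Rz$ is everywhere defined and, by Step~1, that the whole sequence $s^k$ converges to $\Rz(h)$.

\paragraph{Step 3: conclusions.}
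Since $\Rz$ is continuous, Step~2 gives $s^k-\Rz(h^k)\to0$.
Every sequence of unit directions has a convergent subsequence, so the difference quotients converge uniformly on the unit sphere.
By homogeneity, this is the expansion in part~(1).

For maximality, suppose that adding a pair $(s,y)$ to the graph of $D\cA$ preserves monotonicity.
Put $s'=\Rz(s+\cM^{-1}y)$, so that $y+\cM(s-s')\in D\cA(s')$.
Monotonicity gives $\|s-s'\|_\cM^2\le0$, and hence $y\in D\cA(s)$.
This completes part~(1).

Applying Theorem~\ref{thm:contraction} to $z_0+th$ and $z_0+th'$, dividing by $t$, and letting $t\to0^+$ proves part~(3).
In particular, $0$ is the only fixed point of $\Rz$.
Since $\Rz(h)=h$ means $0\in D\cA(h)$, part~(2) follows.
\qed

\end{document}
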